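# A Möbius Invariant Minty Theorem for Monotone Operators and Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We prove that Minty's theory of maximal monotone operators in a Hilbert space has a Möbius invariant counterpart, in which the inner product is replaced by $\log\|x-y\|$. The basic result is that closed balls with centers $y_i$ and radii $r_i$ have a common point if and only if there are points $x_i$ with $\|x_i-y_j\|\,\|x_j-y_i\|\le r_ir_j$ for all $i,j$. We obtain a range condition characterizing maximality, Lipschitz resolvents, and an equivalence with a class of monotone equilibrium problems that no change of variables makes convex. We also show that in $\mathbb R^n$, $n\ge2$, apart from a trivial family, the logarithm and the square are the only powers of the distance with Minty's extension property.

Keywords: equilibrium problem, maximal monotone operator, Minty's theorem, cross-ratio, resolvent

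2020 Mathematics Subject Classification: Primary 47H05; Secondary 49Q22, 52A35, 90C33

## 1. Introduction

Let $C$ be a subset of a real Hilbert space $H$ and $f$ a function of two variables that is monotone on $C$, that is, $f(x,y)+f(y,x)\le0$ for $x,y\in C$. The equilibrium problem asks for $z\in C$ such that

$$f(z,x)\ge0\quad\text{for all }x\in C,$$

and its dual asks for $z$ such that $f(x,z)\le0$ for all $x\in C$; see [2]. Aoyama, Kimura and Takahashi [1] showed, in reflexive Banach spaces, that this problem is equivalent to finding a zero of a maximal monotone operator. Their assumptions include the convexity of each $f(x,\cdot)$ and, for the passage from operators to functions, a closed convex domain.

On the side of operators, convexity enters through the following lemma of Minty [14]; see also [9] and [3].

(M) *If finitely many pairs satisfy $\langle x_i-x_j,v_i-v_j\rangle\ge0$, then some $z\in\operatorname{co}\{x_i\}$ satisfies $\langle z-x_i,v_i\rangle\le0$ for all $i$.*

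Statements of this type extend a monotone operator from an arbitrary set. They are the reason why maximality implies the existence of resolvents [15].

The monotonicity of a function, however, makes no reference to a linear structure. If $f(x,z)=b(z,Tx)-b(x,Tx)$ for a coupling $b$ and a mapping $T$, then $f$ is monotone exactly when

$$b(x,y')+b(x',y)\le b(x,y)+b(x',y') \tag{1}$$

for all $(x,y),(x',y')$ in the graph of $T$. One may therefore ask whether the theory in [15] and [1] holds for some $b$ that is not convex in disguise. Sets satisfying (1) have been studied in optimal transport: rectifiability was proved in [13], fine properties in [8], and representations of maximal sets in [6]. If $b$ has nonnegative cross-curvature, then the differences $b(\cdot,y)-b(\cdot,y_0)$ become convex after a change of variables [5, 10], so that convexity arguments apply.

The purpose of this paper is to answer the question affirmatively, in every Hilbert space, for

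$$b(x,y)=\log\|x-y\|.$$

This is the coupling of the reflector antenna problem [7, 19], and (1) now says that a cross-ratio is at most one. No change of variables makes the functions $b(\cdot,y)$ convex, and (M) is a limiting case of our result. In dimension at least two, we know of no earlier global theorem of Minty type for a coupling without such hidden convexity.

In §2, we introduce conformally monotone operators and conformally convex functions. Conformal convexity is an alternative to convexity rather than a weakening of it.

In §3, we prove the intersection theorem for balls and solve the dual equilibrium problem on an arbitrary set. Jensen's inequality is replaced there by a new polynomial inequality.

In §4, we show that a conformally monotone operator is maximal if and only if its resolvents are everywhere defined. Inversions in spheres take the place of the duality mapping. The resolvents are Lipschitz, and their iterates converge weakly to a solution, which always exists.

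In §5, we establish the counterpart of the equivalence in [1]. No assumption on the domain of the operator is needed.

The last section shows that the logarithm is exceptional. We determine all signed powers of the distance on $\mathbb R^n$, $n\ge2$, with the extension property. The property fails, for example, for $\|x-y\|^p$ with $0<p<1$. These couplings, like the logarithm, satisfy the Ma–Trudinger–Wang condition, which governs the regularity of optimal transport [12, 11, 18].

## 2. Preliminaries

In what follows, $H\ne\{0\}$ is a real Hilbert space and $\hat H=H\cup\{\infty\}$, with $\infty+x=t\infty=\infty$ for $x\in H$ and $t>0$. For $x,y\in H$, we put

$$[x,y]=\|x-y\|,\qquad[x,\infty]=[\infty,x]=1,\qquad[\infty,\infty]=0.$$

The inversion $\iota$ is given by $\iota x=x/\|x\|^2$, $\iota0=\infty$ and $\iota\infty=0$. The inversion in the sphere with center $a$ and radius $r$ is $\iota_{a,r}x=a+r^2\iota(x-a)$. For $a,u\in H$, we write

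$$k(a,u)=1-2\langle a,u\rangle+\|a\|^2\|u\|^2 .$$

Then $k(a,u)=\|a\|^2\|u-\iota a\|^2$ if $a\ne0$.

A bijection $\mu$ of $\hat H$ is called a Möbius transformation if there is a function $\rho\colon\hat H\to(0,\infty)$ with

$$[\mu x,\mu y]=\rho(x)\rho(y)[x,y]\quad\text{for all }x,y\in\hat H.$$

These mappings form a group containing the translations, the dilations and $\iota$. For $\iota$, we take $\rho(x)=1/\|x\|$ and $\rho(0)=\rho(\infty)=1$.

Two pairs $(x,y),(x',y')\in\hat H\times\hat H$ are said to be *related* if

$$[x,y'][x',y]\le[x,y][x',y']. \tag{2}$$

We identify a multi-valued mapping $A$ of $H$ into $\hat H$ with its graph, and $D(A)$ denotes its domain. We call $A$ *conformally monotone* if any two of its elements are related. It is *maximal* if no larger subset of $H\times\hat H$ has this property. Since $\log[\cdot,\infty]=0$ on $H$, the point $\infty$ plays the role of the zero functional, and $A^{-1}\infty$ that of the set of zeros.

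A family of triples $(x_i,y_i,r_i)\in\hat H\times\hat H\times[0,\infty)$ is called a *monotone system* if

$$[x_i,y_j][x_j,y_i]\le r_ir_j \tag{3}$$

for all $i,j$, including $i=j$. A pair $(z,w)$ is *compatible* with the system if

$$[z,y_i][x_i,w]\le r_i[z,w] \tag{4}$$

for all $i$. A conformally monotone operator $A$ gives the system $\{(x,y,[x,y]):(x,y)\in A\}$, and compatibility then means being related to every element of $A$. Each of the inequalities (2), (3) and (4) is invariant under a Möbius transformation, provided that $r_i$ is replaced by $\rho(x_i)\rho(y_i)r_i$.

A function $u\colon H\to[-\infty,\infty)$ is called *conformally convex* if it is the supremum of a nonempty family of functions $\log([\cdot,y]/r)$, where $y\in\hat H$ and $r>0$. This is the generalized convexity used in the reflector problem. The following criterion rests on the classical conformal invariance of the Schouten tensor. It only serves to identify examples.

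**Lemma 2.1.** *Suppose that $\dim H\ge2$ and that $u\in C^2(H)$ satisfies*

$$\nabla^2u+2\nabla u\otimes\nabla u\ge\|\nabla u\|^2\,\mathrm{Id}.$$

*Then $u$ is conformally convex.*

**Proof.** For $G=e^{2u}$, the assumption reads $T(G):=2G\nabla^2G-\|\nabla G\|^2\mathrm{Id}\ge0$. In particular, $G$ is convex. Fix $z\in H$. If $\nabla u(z)=0$, then the constant $u(z)$ supports $u$ at $z$.

Otherwise, after a translation, we have $\nabla u(z)=\iota z$. Put $\tilde G(x)=\|x\|^2G(\iota x)$ for $x\ne0$, and let $O$ be the reflection in $x^\perp$. With $G$ and its derivatives evaluated at $\iota x$, we have

$$\nabla\tilde G=2Gx+O\nabla G,\qquad\nabla^2\tilde G=2(G-\langle\iota x,\nabla G\rangle)\mathrm{Id}+\|x\|^{-2}O(\nabla^2G)O.$$

Hence $T(\tilde G)=OT(G)O\ge0$ and $\nabla\tilde G(\iota z)=0$. So $\tilde G\ge\tilde G(\iota z)$ on every segment from $\iota z$ that misses $0$, and by density on $H\setminus\{0\}$. This means that $u(z)+\log(\|\cdot\|/\|z\|)$ supports $u$ at $z$. □

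For example, $\frac12\log(1+\|x\|^2)$ is conformally convex on $\mathbb R^n$, $n\ge 2$, and so are its sufficiently $C^2$-small perturbations supported in a fixed ball.

## 3. Intersections of Balls and Equilibrium Problems

We begin with the inequality on which all of our existence results depend.

**Lemma 3.1.** *Let $a_i,u_i\in H$ and $\lambda_i\ge0$ for $i=1,\dots,N$, with $\sum_i\lambda_i=1$. Then*

$$\sum_{i,j}\lambda_i\lambda_j\,k(a_i,u_j)\,k(a_j,u_i)\ \ge\ 1-4\Big\langle\sum_i\lambda_ia_i,\sum_i\lambda_iu_i\Big\rangle.$$

**Proof.** Write $a_i=s_ie_i$ and $u_i=t_ih_i$ with $s_i,t_i\ge0$ and unit vectors $e_i,h_i$. We exchange the lengths and put

$$p_i=t_ie_i,\qquad q_i=s_ih_i,\qquad n_{ij}=\langle p_i,q_j\rangle.$$

For real numbers $P,Q,c,c'$, we have the identity

$$\begin{aligned}(1-2Pc+P^2)(1-2Qc'+Q^2)={}&1-2Pc-2Qc'+P^2+Q^2\\&-(Qc-Pc')^2+(PQ-Qc-Pc')^2.\end{aligned}$$

Take $P=s_it_j$, $Q=s_jt_i$, $c=\langle e_i,h_j\rangle$ and $c'=\langle e_j,h_i\rangle$. Then $Qc=n_{ij}$ and $Pc'=n_{ji}$. Dropping the last square, we get

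$$k(a_i,u_j)k(a_j,u_i)\ge1-2\langle a_i,u_j\rangle-2\langle a_j,u_i\rangle+s_i^2t_j^2+s_j^2t_i^2-(n_{ij}-n_{ji})^2 .$$

It is therefore enough to prove that

$$\sum_{i,j}\lambda_i\lambda_j(n_{ij}-n_{ji})^2\le2\Big(\sum_i\lambda_it_i^2\Big)\Big(\sum_i\lambda_is_i^2\Big). \tag{5}$$

Let $p_i^\alpha,q_i^\alpha$ be the coordinates of $p_i,q_i$ in an orthonormal basis of the span of all these vectors. We regard $p^\alpha$ and $q^\alpha$ as elements of $L^2(\lambda)$, with norm $|\cdot|$. Then

$$n_{ij}-n_{ji}=\sum_\alpha(p_i^\alpha q_j^\alpha-p_j^\alpha q_i^\alpha).$$

By Lagrange's identity, the term with index $\alpha$ has norm at most $\sqrt2\,|p^\alpha||q^\alpha|$ in $L^2(\lambda\otimes\lambda)$. Thus the left side of (5) is at most

$$2\Big(\sum_\alpha|p^\alpha||q^\alpha|\Big)^2\le2\sum_\alpha|p^\alpha|^2\sum_\alpha|q^\alpha|^2,$$

which is the right side of (5). □

**Lemma 3.2.** *Let $(x_i,y_i,r_i)$ be a finite monotone system with $x_i,y_i\in H$, and let $z\in H$ satisfy $\|z-y_i\|>r_i$ for all $i$. If $\lambda_i\ge0$ and $\sum_i\lambda_i=1$, then*

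$$\Big\langle\sum_i\lambda_i\,\iota(y_i-z),\ \sum_i\lambda_ix_i-z\Big\rangle>0.$$

*In particular, $\sum_i\lambda_i\,\iota(y_i-z)\ne0$.*

**Proof.** Put $a_i=\iota(y_i-z)$ and $u_i=x_i-z$. Then $k(a_i,u_j)=\|x_j-y_i\|^2/\|z-y_i\|^2$. By (3), we have $k(a_i,u_j)k(a_j,u_i)<1$ for all $i,j$. Lemma 3.1 gives the conclusion. □

We can now prove the intersection theorem.

**Theorem 3.3.** *Let $\Lambda$ be a nonempty set, and let $x_i,y_i\in H$ and $r_i\ge0$ for $i\in\Lambda$. Suppose that*

$$\|x_i-y_j\|\,\|x_j-y_i\|\le r_ir_j\quad\text{for all }i,j\in\Lambda.$$

*Then there exists $z\in\overline{\operatorname{co}}\{x_i:i\in\Lambda\}$ such that $\|z-y_i\|\le r_i$ for all $i\in\Lambda$.*

**Proof.** Closed balls are weakly compact, so we may assume that $\Lambda$ is finite. Put $K=\operatorname{co}\{x_i\}$ and suppose that no point of $K$ lies in all the balls. We use a fixed point argument of the kind introduced in [3]. For $z\in K$, define

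$$\lambda_i(z)=\frac{(\|z-y_i\|-r_i)_+^2}{\sum_j(\|z-y_j\|-r_j)_+^2},\qquad v(z)=\sum_{\lambda_i(z)>0}\lambda_i(z)\,\iota(y_i-z).$$

Since $\lambda_i(z)=O(\|z-y_i\|^2)$, the mapping $v$ is continuous. By Brouwer's theorem, there is $z\in K$ with $z=P_K(z+v(z))$, where $P_K$ is the metric projection. Hence $\langle v(z),x-z\rangle\le0$ for all $x\in K$. This contradicts Lemma 3.2, applied to the indices with $\lambda_i(z)>0$. □

Conversely, if the balls have a common point $z$, then the hypothesis holds with $x_i=z$. The next corollary is the invariant form of the theorem.

**Corollary 3.4.** *For every monotone system and every $w\in\hat H$, there exist $z,z'\in\hat H\setminus\{w\}$ such that $(z,w)$ and $(w,z')$ are compatible with the system.*

**Proof.** By Möbius invariance, we may assume that $w=\infty$. For $z\in H$, inequality (4) is trivial if $x_i=\infty$. It follows from (3) with $j=i$ if $y_i=\infty$. For the remaining indices it reads $\|z-y_i\|\le r_i$, so Theorem 3.3 provides $z$. Applying this to the system $(y_i,x_i,r_i)$, we obtain $z'$. □

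**Corollary 3.5.** *Let $C$ be any nonempty subset of $H$ and let $f\colon C\times H\to[-\infty,\infty)$ be monotone on $C$. Suppose that $f(x,\cdot)$ is conformally convex for each $x\in C$. Then there exists $z\in\overline{\operatorname{co}}\,C$ such that $f(x,z)\le0$ for all $x\in C$.*

**Proof.** Consider all triples $(x,y,r)\in C\times\hat H\times(0,\infty)$ with

$$\log([\cdot,y]/r)\le f(x,\cdot). \tag{6}$$

Since $f$ is monotone, they form a monotone system. If $y=\infty$, then $r\ge1$, because $f(x,x)\le0$. Theorem 3.3, applied to the other triples if there are any, gives $z\in\overline{\operatorname{co}}\,C$ with $[z,y]\le r$ for all triples. Taking the supremum in (6), we get $f(x,z)\le0$. □

**Remark 3.6.** Theorem 3.3 implies (M). Let $\delta,\kappa>0$, put $w_i=v_i+\delta x_i$, and discard the indices with $w_i=0$. For $y_i=x_i-\iota(\kappa w_i)$ and $r_i=1/\|\kappa w_i\|$, we have

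$$\|z-y_i\|^2/r_i^2=1+2\kappa\langle w_i,z-x_i\rangle+\kappa^2\|w_i\|^2\|z-x_i\|^2 .$$

Since $\langle w_i-w_j,x_i-x_j\rangle>0$ whenever $x_i\ne x_j$, condition (3) holds for small $\kappa$. Hence some $z\in\operatorname{co}\{x_i\}$ satisfies $\langle w_i,z-x_i\rangle\le0$ for all $i$. It remains to let $\delta\to0$.

**Remark 3.7.** No change of variables makes all the functions $\log\|\cdot-y\|$ convex. Indeed, a midpoint $z$ of $x$ and $x'$ would satisfy $\|z-y\|^2\le\|x-y\|\|x'-y\|$ for all $y$, which forces $x=z=x'$.

These functions are quasiconvex, so Fan's lemma [4] can be used when $C$ is convex. For arbitrary $C$, quasiconvexity is not enough. Let $x_1,x_2,x_3$ be the vertices of an equilateral triangle on the unit circle, let $S$ be the rotation by $\pi/2$, and put

$$v_i=Sx_i-x_i/6,\qquad f(x_i,z)=\log|1+\langle v_i,z-x_i\rangle|.$$

Then $f(x_i,x_i)=0$, and $f(x_i,x_j)+f(x_j,x_i)=\log(13/16)<0$ for $i\ne j$. But $\sum_i\langle v_i,z-x_i\rangle=1/2$, so $\max_if(x_i,z)>0$ for every $z$. Thus Theorem 3.3 becomes false if the centers $y_i$ are replaced by lines.

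The intersection theorem also holds on manifolds of nonpositive curvature.

**Corollary 3.8.** *Let $(M,d)$ be a finite-dimensional Hadamard manifold. Suppose that $x_i,y_i\in M$ and $r_i>0$ satisfy $d(x_i,y_j)d(x_j,y_i)\le r_ir_j$ for all $i,j$. Then the closed balls with centers $y_i$ and radii $r_i$ have a common point.*

**Proof.** By compactness, we may assume that the family is finite. Let $z$ minimize $\max_id(z,y_i)/r_i$, and suppose that the minimum exceeds $1$. Keep only the indices attaining the maximum, and put $X_i=\exp_z^{-1}x_i$ and $Y_i=\exp_z^{-1}y_i$. The gradient of $\log d(\cdot,y_i)$ at $z$ is $-\iota Y_i$, so some convex combination of the vectors $\iota Y_i$ vanishes. Since $\exp_z^{-1}$ is nonexpansive, $(X_i,Y_i,r_i)$ is a monotone system in $T_zM$ with $\|Y_i\|>r_i$. This contradicts Lemma 3.2. □

## 4. Resolvents and Maximal Conformal Monotonicity

Minty's theorem says that a maximal monotone operator meets the graph of every mapping $z\mapsto(a-z)/r$. We shall see that inversions play this role for conformally monotone operators.

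**Theorem 4.1.** *For every monotone system, every $a\in H$ and every $r>0$, there exists $z\in H$ with $\|z-a\|\le r$ such that $(z,\iota_{a,r}z)$ is compatible with the system.*

**Proof.** By invariance, we may assume that $a=0$ and $r=1$. Let $B$ be the closed unit ball. Put $\beta_i(z)=k(x_i,z)^{1/2}$ if $x_i\in H$, and $\beta_i(z)=\|z\|$ if $x_i=\infty$. For $z\in B$ and $w=\iota z$, inequality (4) is equivalent to

$$h_i(z):=[z,y_i]\,\beta_i(z)-r_i(1-\|z\|^2)\le0.$$

This is immediate for $z=0$, and it follows on multiplying by $\|z\|$ otherwise. The functions $[\cdot,y_i]$ and $\beta_i$ are nonnegative, continuous and convex. Hence $h_i$ is weakly lower semicontinuous. Since $B$ is weakly compact, we may assume that the system is finite.

Let $B_0$ be the unit ball of a finite-dimensional subspace containing all $y_i\neq\infty$. Suppose that $\max_ih_i>0$ on $B_0$. For $z\in B_0$, define

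$$\lambda_i(z)=\frac{h_i(z)_+^2}{\sum_jh_j(z)_+^2},\qquad W(z)=(1-\|z\|^2)\sum_{\lambda_i(z)>0}\lambda_i(z)\,\iota(y_i-z).$$

The mapping $W$ is continuous, because $h_i(z)_+=O(\|z-y_i\|)$ for $y_i\in H$. By Brouwer's theorem, there is $z\in B_0$ with $z=P_{B_0}W(z)$. Since $W$ vanishes on the unit sphere, we have $\|z\|<1$, and hence $z=W(z)$. Put $w=\iota z\ne z$, and keep only the indices with $\lambda_i=\lambda_i(z)>0$. Then

$$\sum_i\lambda_i\,\iota(y_i-z)=\frac{z}{1-\|z\|^2}=\iota(w-z), \tag{7}$$

and $[z,y_i][x_i,w]>r_i[z,w]$ for each of these indices. This inequality gives $x_i\ne w$. It also gives $y_i\ne w$, since otherwise $[x_i,y_i]>r_i$.

Consider the Möbius transformation

$$\mu y=\iota\big(\iota(y-z)-\iota(w-z)\big),$$

which sends $z$ to $0$ and $w$ to $\infty$. It carries the remaining triples to a monotone system $(\mu x_i,\mu y_i,r_i')$ with $\mu x_i,\mu y_i\in H$. The pair $(0,\infty)$ violates (4) for each of them, that is, $\|\mu y_i\|>r_i'$. On the other hand, (7) says that $\sum_i\lambda_i\,\iota(\mu y_i)=0$. This contradicts Lemma 3.2. □

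**Lemma 4.2.** *Let $\|z-a\|\le r$ and $\|z'-a'\|\le r$. If $(z,\iota_{a,r}z)$ and $(z',\iota_{a',r}z')$ are related, then*

$$\|z-z'\|\le(2+\sqrt2)\|a-a'\|.$$

**Proof.** We may assume that $r=1$. Put $u=z-a$, $u'=z'-a'$, $h=a-a'$, $\Delta=u-u'$ and $K=k(u,u')$. Inequality (2) is equivalent to

$$\big(k(u',u+h)\,k(u,u'-h)\big)^{1/2}\le(1-\|u\|^2)(1-\|u'\|^2)=K-\|\Delta\|^2, \tag{8}$$

also when $u=0$ or $u'=0$. Since $z-z'=\Delta+h$, we may assume that $\Delta\ne0$, and then $K>0$.

Put $v=\|u'\|^2u-u'$ and $v'=u-\|u\|^2u'$. We have $\|v\|^2=K\|u'\|^2$ and $\|v'\|^2=K\|u\|^2$. Hence

$$k(u',u+h)=K+2\langle h,v\rangle+\|u'\|^2\|h\|^2\ge(K+\langle h,v\rangle)^2/K,$$

and likewise $k(u,u'-h)\ge(K+\langle h,v'\rangle)^2/K$. Moreover, $v+v'-\Delta=\|u'\|^2u-\|u\|^2u'$ has norm $\|u\|\|u'\|\|\Delta\|$, so $\|v+v'\|\le2\|\Delta\|$. Now (8) yields

$$K-\|\Delta\|^2\ge K+\langle h,v+v'\rangle+\frac{\langle h,v\rangle\langle h,v'\rangle}{K}\ge K-2\|h\|\|\Delta\|-\|h\|^2 .$$

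Therefore $\|\Delta\|\le(1+\sqrt2)\|h\|$, and the assertion follows. □

The following is the conformal version of Minty's theorem.

**Theorem 4.3.** *For a conformally monotone operator $A\subset H\times\hat H$ and a number $r>0$, the following are equivalent:*

(i) *$A$ is maximal;*

(ii) *for every $a\in H$, there exists $z$ with $\|z-a\|\le r$ and $\iota_{a,r}z\in Az$.*

*In this case, the point $z=J_ra$ is unique and $J_r\colon H\to H$ is $(2+\sqrt2)$-Lipschitz. Moreover, $D(A)=H$, and $A^{-1}\infty$ is a nonempty closed convex set equal to the set of fixed points of $J_r$.*

**Proof.** A maximal operator contains every pair in $H\times\hat H$ that is related to all of its elements. Thus (i) implies (ii) by Theorem 4.1.

Assume (ii), and let $(x,y)\in H\times\hat H$ be related to all elements of $A$. We choose $a$ with $\|x-a\|\le r$ and $\iota_{a,r}x=y$. If $y=\infty$, we take $a=x$. Otherwise we write $y=x+se$ with $s\ge0$ and $\|e\|=1$, and take $a=x-te$, where $t>0$ solves $t(t+s)=r^2$. Let $z$ be given by (ii). Lemma 4.2 with $a'=a$ shows that $z=x$, and hence $(x,y)\in A$. This proves (i).

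Uniqueness and the Lipschitz estimate follow from Lemma 4.2. Corollary 3.4 gives $D(A)=H$ and $A^{-1}\infty\ne\emptyset$. By maximality,

$$A^{-1}\infty=\{p\in H:[p,y]\le[x,y]\text{ for all }(x,y)\in A\}, \tag{9}$$

which is closed and convex. Finally, $J_ra=a$ if and only if $\infty=\iota_{a,r}a\in Aa$. □

We call $J_r$ the *resolvent* of $A$ for $r$. The proximal point algorithm of [17] now has the following counterpart.

**Theorem 4.4.** *Let $A$ be a maximal conformally monotone operator, let $a_1\in H$, and let $\inf_nr_n>0$. Then the sequence defined by $a_{n+1}=J_{r_n}a_n$ converges weakly to a point of $A^{-1}\infty$.*

**Proof.** Put $y_n=\iota_{a_n,r_n}a_{n+1}\in Aa_{n+1}$ and let $p\in A^{-1}\infty$. If $a_{n+1}\ne a_n$, then $y_n=a_{n+1}+t(a_{n+1}-a_n)$ for some $t\ge0$. By (9), we have $\|p-y_n\|\le\|a_{n+1}-y_n\|$, that is,

$$\|p-a_{n+1}\|^2\le2t\langle p-a_{n+1},a_{n+1}-a_n\rangle.$$

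The inner product is therefore nonnegative; if $t=0$, this is because $p=a_{n+1}$. Hence, for every $n$,

$$\|a_{n+1}-p\|^2+\|a_{n+1}-a_n\|^2\le\|a_n-p\|^2 .$$

So $\|a_n-p\|$ converges and $\|a_{n+1}-a_n\|\to0$. It follows that $y_n\to\infty$.

For $(x,y)\in A$, we have $[a_{n+1},y][x,y_n]\le[a_{n+1},y_n][x,y]$, and $[a_{n+1},y_n]/[x,y_n]\to1$. Thus $\limsup_n[a_n,y]\le[x,y]$. By (9), every weak cluster point of $\{a_n\}$ belongs to $A^{-1}\infty$. We conclude as in [16]. If $p$ and $p'$ are two such points, then $\langle a_n,p-p'\rangle$ converges, and hence $p=p'$. □

On a sphere, Theorem 4.1 has a simple geometric form. By a chord we mean an ordered pair $(x,y)$ of distinct points of the sphere. Its direction is $(x-y)/\|x-y\|$.

**Corollary 4.5.** *Let $\Sigma$ be the unit sphere of a Hilbert space of dimension at least two. Let $\Gamma$ be a set of pairwise related chords of $\Sigma$ such that no point is an endpoint of all of them. Then $\Gamma$ is contained in a set of pairwise related chords that has exactly one chord in each direction.*

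**Proof.** By Zorn's lemma, $\Gamma$ lies in a maximal pairwise related set $\Gamma'\subset\Sigma\times\Sigma$. This set contains no pair $(c,c)$, since (2) would then make $c$ an endpoint of every chord in $\Gamma$.

Fix $e\in\Sigma$. A chord $(x,y)$ has direction $e$ if and only if $\langle x,e\rangle>0$ and $y$ is the reflection of $x$ in $e^\perp$. The stereographic projection $\iota_{-e,\sqrt2}$ maps $\Sigma$ onto $e^\perp\cup\{\infty\}$ and preserves (2). It maps the hemisphere $\langle x,e\rangle\ge0$ onto the unit ball and turns the reflection into $\iota$. Theorem 4.1 and Lemma 4.2 show that $\Gamma'$ has exactly one chord with direction $e$. □

## 5. Conformally Monotone Operators and Maximal Monotone Functions

For $x\in H$ and $y\in\hat H\setminus\{x\}$, put

$$\ell_{x,y}(z)=\log\frac{[z,y]}{[x,y]}=\frac12\log k\big(\iota(y-x),z-x\big)\quad\text{for }z\in H.$$

These functions replace the affine functions vanishing at $x$. Two such pairs $(x,y)$ and $(x',y')$ are related exactly when $\ell_{x,y}(x')+\ell_{x',y'}(x)\le0$.

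For $f\colon H\times H\to[-\infty,\infty)$, we consider the following analogues of the conditions in [2] and [1]:

(C1) $f(x,x)=0$ for all $x\in H$;

(C2) $f$ is monotone on $H$;

(C3) $f(x,\cdot)$ is conformally convex for all $x\in H$;

(C4) if $x\in H$, $y\in\hat H\setminus\{x\}$ and $f(z,x)+\ell_{x,y}(z)\le0$ for all $z\in H$, then $f(x,\cdot)\ge\ell_{x,y}$.

Condition (C4) is the maximal monotonicity of $f$. As in the convex case, it follows from a continuity assumption.

**Lemma 5.1.** *If $f$ satisfies* (C1) *and* (C3) *and each $f(\cdot,z)$ is upper semicontinuous, then $f$ satisfies* (C4).

**Proof.** Let $x,y$ satisfy the hypothesis of (C4). It suffices to consider $z\in H\setminus\{x,y\}$. On the circle or extended line through $x,y,z$, take $t\in H$ in the open arc between $x$ and $z$ that does not contain $y$. Ptolemy's inequality gives

$$[t,w][x,z]\le[x,w][t,z]+[z,w][t,x]\quad\text{for all }w\in\hat H,$$

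with equality for $w=y$. By (C1) and (C3), the function $g=e^{f(t,\cdot)}$ therefore satisfies $[x,z]\le g(x)[t,z]+g(z)[t,x]$. By hypothesis, $g(x)\le[x,y]/[t,y]$. The equality for $w=y$ now gives $g(z)\ge[z,y]/[t,y]$. Letting $t\to x$, we obtain $f(x,z)\ge\ell_{x,y}(z)$. □

We define

$$A_fx=\{y\in\hat H\setminus\{x\}:f(x,\cdot)\ge\ell_{x,y}\}.$$

The solution set $\mathrm{EP}(f)=\{x\in H:f(x,\cdot)\ge0\}$ is then equal to $A_f^{-1}\infty$.

**Theorem 5.2.** *Let $f\colon H\times H\to[-\infty,\infty)$ satisfy* (C1), (C2) *and* (C3). *Then $A_f$ is conformally monotone, and it is maximal if and only if $f$ satisfies* (C4). *In this case, $\mathrm{EP}(f)$ is nonempty, and for all $a\in H$ and $r>0$ there is a unique $z$ with $\|z-a\|<r$ such that*

$$f(z,x)\ge\frac12\log k\Big(\frac{z-a}{r^2-\|z-a\|^2},\,x-z\Big)\quad\text{for all }x\in H. \tag{10}$$

*This point is $J_ra$, where $J_r$ is the resolvent of $A_f$.*

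**Proof.** For $(x,y),(x',y')\in A_f$, we have

$$\ell_{x,y}(x')+\ell_{x',y'}(x)\le f(x,x')+f(x',x)\le0.$$

So $A_f$ is conformally monotone. In the same way, a pair satisfying the hypothesis of (C4) is related to all elements of $A_f$. Hence maximality implies (C4).

Conversely, assume (C4). We apply Theorem 4.1 to the monotone system of all triples satisfying (6), with $C=H$. We obtain $z$ with $\|z-a\|\le r$ such that $(z,w)$ is compatible, where $w=\iota_{a,r}z$. By (C3), this means that

$$e^{f(x,z)}[x,w]\le[z,w]\quad\text{for all }x\in H. \tag{11}$$

Suppose that $w=z$. Then $f(x,z)=-\infty$ for all $x\ne z$, so (C4) gives $f(z,\cdot)\ge\ell_{z,y}$ for every $y\ne z$. Letting $y\to z$, we get $f(z,x)=\infty$ for $x\ne z$, which is impossible.

Thus $w\ne z$, and (11) and (C4) give $w\in A_fz$. By Theorem 4.3, $A_f$ is maximal and $\mathrm{EP}(f)\ne\emptyset$. Finally, $w\ne z$ means that $\|z-a\|<r$, and the right side of (10) is $\ell_{z,w}(x)$. □

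We call an operator $A$ *proper* if $x\notin Ax$ for all $x\in H$. By (2), the only maximal conformally monotone operators that are not proper are the sets $(\{c\}\times\hat H)\cup(H\times\{c\})$ with $c\in H$. For a proper operator $A$, we put

$$f_A(x,z)=\sup_{y\in Ax}\ell_{x,y}(z).$$

**Theorem 5.3.** *Let $\mathcal M$ be the family of proper maximal conformally monotone operators, and let $\mathcal F$ be the family of functions $f\colon H\times H\to[-\infty,\infty)$ satisfying* (C1)–(C4). *Then $f\mapsto A_f$ maps $\mathcal F$ onto $\mathcal M$. For each $A\in\mathcal M$, the function $f_A$ is the least $f\in\mathcal F$ with $A_f=A$. In particular, $A\mapsto f_A$ is injective and preserves solution sets and resolvents.*

**Proof.** Theorem 5.2 shows that $A_f\in\mathcal M$ for $f\in\mathcal F$.

Let $A\in\mathcal M$ and $x\in H$. By Theorem 4.3, $Ax$ is nonempty. There is $\delta>0$ with $\|y-x\|\ge\delta$ for all $y\in Ax\cap H$. Indeed, otherwise $(x,x)$ would be related to all elements of $A$ and would belong to $A$. Hence

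$$f_A(x,z)\le\log(1+\|z-x\|/\delta)<\infty.$$

Conditions (C1), (C2) and (C3) for $f_A$ follow from the definitions. Since $A\subset A_{f_A}$ and $A_{f_A}$ is conformally monotone, we have $A_{f_A}=A$. Then $f_A\in\mathcal F$ by Theorem 5.2. If $A_f=A$, then $f\ge f_A$ by the definition of $A_f$. □

## 6. Powers of the Distance

In this section, $H=\mathbb R^n$ with $n\ge2$. Put $\phi_p(t)=t^p/p$ for $p\ne0$ and $\phi_0(t)=\log t$. We consider the couplings

$$b(x,y)=\sigma\phi_p(\|x-y\|),\qquad p\in\mathbb R,\quad\sigma\in\{1,-1\},$$

and the following weak form of the extension property.

(E) Let $x_1,\dots,x_N$ and $y_0,\dots,y_N$ be points with $x_i\ne y_j$ for all $i,j$, and suppose that the pairs $(x_i,y_i)$, $1\le i\le N$, satisfy (1). Then for each $\gamma>0$ there is $x\notin\{y_0,\dots,y_N\}$ such that

$$b(x,y_i)-b(x,y_0)\le b(x_i,y_i)-b(x_i,y_0)+\gamma\quad\text{for }i=1,\dots,N.$$

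If $\sigma=-1$ and $p\le1$, then (E) holds for a trivial reason, without any use of (1): we let $x\to y_0$. For $0<p\le1$ we use the subadditivity of $\phi_p$, and for $p\le0$ the fact that $\phi_p(0+)=-\infty$.

For $p\ne1$, the mapping $q(x)=\nabla_yb(x,0)=-\sigma\|x\|^{p-2}x$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$. We have $\nabla_y^2b(x,0)=Q(q(x))$, where

$$Q(v)=\sigma\|v\|^m\Big(\mathrm{Id}+(p-2)\frac{v\otimes v}{\|v\|^2}\Big),\qquad m=\frac{p-2}{p-1}.$$

Let $e_1,\dots,e_n$ be the standard basis. Let $S$ be the skew linear mapping with $Se_1=e_2$, $Se_2=-e_1$ and $Se_j=0$ for $j>2$.

**Lemma 6.1.** *Suppose that $p>1$, or that $p<1$ and $\sigma=1$. Let $\eta_1,\dots,\eta_N$ be affinely independent, and let $\lambda_j>0$ satisfy $\sum_j\lambda_j=1$ and $\sum_j\lambda_j\eta_j=0$. Put*

$$\psi(v)=\frac12\sum_j\lambda_j\langle Q(v)\eta_j,\eta_j\rangle.$$

*Suppose that $\bar v$ and all $v_i=\bar v+S\eta_i$ are nonzero and that*

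$$\sum_i\lambda_i\psi(v_i)<\psi(\bar v). \tag{12}$$

*Then* (E) *fails.*

**Proof.** We may add generic points with small weights, normalize the weights, and translate the points slightly to restore the mean zero. This preserves (12), so we may assume that $N=n+1$. Then $0$ is interior to the simplex $\operatorname{co}\{\eta_j\}$, and there is $c>0$ with

$$\max_j\langle v,\eta_j\rangle\ge c\|v\|\quad\text{for all }v. \tag{13}$$

Choose $\delta>0$ smaller than the gap in (12), and put $c_{ij}=\psi(v_i)+\delta(\delta_{ij}-\lambda_i)$, where $\delta_{ij}$ is the Kronecker symbol. The mapping $\zeta\mapsto(\langle\zeta,\eta_j\rangle)_j$ has range $\{t:\sum_j\lambda_jt_j=0\}$. Since $\sum_j\lambda_jc_{ij}=\psi(v_i)$, there are vectors $\zeta_i$ with

$$\langle\zeta_i,\eta_j\rangle+\tfrac12\langle Q(v_i)\eta_j,\eta_j\rangle=c_{ij}\quad\text{for all }i,j.$$

For small $\varepsilon>0$, put $x_i=q^{-1}(v_i+\varepsilon\zeta_i)$, $y_i=\varepsilon\eta_i$ and $y_0=0$. Taylor's formula gives

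$$b(x_i,y_j)-b(x_i,0)=\varepsilon\langle v_i,\eta_j\rangle+\varepsilon^2c_{ij}+O(\varepsilon^3).$$

For $i\ne j$, we have $\langle v_i-v_j,\eta_i-\eta_j\rangle=0$ and $c_{ii}+c_{jj}-c_{ij}-c_{ji}=2\delta$. Hence the pairs $(x_i,y_i)$ satisfy (1) for small $\varepsilon$. If (E) holds, we use it with $\gamma=\varepsilon^3$ and obtain points $x_\varepsilon$ with

$$b(x_\varepsilon,\varepsilon\eta_j)-b(x_\varepsilon,0)\le\varepsilon\langle\bar v,\eta_j\rangle+\varepsilon^2c_{jj}+O(\varepsilon^3)\quad\text{for all }j. \tag{14}$$

We first show that $\|x_\varepsilon\|/\varepsilon\to\infty$. Otherwise $\xi_\varepsilon=x_\varepsilon/\varepsilon$ converges to some $\xi$ along a sequence. The left side of (14) equals

$$\sigma\varepsilon^p\big(\phi_p(\|\xi_\varepsilon-\eta_j\|)-\phi_p(\|\xi_\varepsilon\|)\big).$$

If $p>1$, this is $o(\varepsilon)$, and (14) fails for an index with $\langle\bar v,\eta_j\rangle<0$. If $p<1$ and $\sigma=1$, choose $j$ with $\langle\xi,\eta_j\rangle\le0$. Then $\|\xi-\eta_j\|>\|\xi\|$, so the expression is eventually at least a positive multiple of $\varepsilon^p$. Again (14) fails.

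Consequently, the left side of (14) is

$$\varepsilon\langle q(x_\varepsilon),\eta_j\rangle+O(\varepsilon^2\|x_\varepsilon\|^{p-2})=\varepsilon\big(\langle q(x_\varepsilon),\eta_j\rangle+o(\|q(x_\varepsilon)\|)\big).$$

By (13), we get $c\|q(x_\varepsilon)-\bar v\|\le o(\|q(x_\varepsilon)\|)+O(\varepsilon)$. Thus $q(x_\varepsilon)\to\bar v$ and $x_\varepsilon\to q^{-1}(\bar v)\ne0$. We now expand (14) to second order and average with the weights $\lambda_j$. The first order terms vanish, and in the limit we obtain

$$\psi(\bar v)\le\sum_j\lambda_jc_{jj}\le\sum_j\lambda_j\psi(v_j)+\delta.$$

This contradicts the choice of $\delta$. □

**Theorem 6.2.** *Let $n\ge2$. The coupling $b(x,y)=\sigma\phi_p(\|x-y\|)$ on $\mathbb R^n$ has property* (E) *if and only if one of the following holds:*

(i) *$p=2$;*

(ii) *$b(x,y)=\log\|x-y\|$;*

(iii) *$\sigma=-1$ and $p\le1$, which is the trivial case.*

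**Proof.** Case (i) follows from (M), and case (iii) was treated above. In case (ii), Corollary 3.4 gives $z\in\hat H\setminus\{y_0\}$ such that $(z,y_0)$ is related to all $(x_i,y_i)$. The quotients $[\cdot,y_i]/[\cdot,y_0]$ are continuous at $z$, also if $z=\infty$. Hence (E) holds. We show that it fails in the four remaining cases.

*Case 1: $p>1$ and $p\ne2$.* Here $m<1$ and $m\ne0$. The function

$$\chi(s)=\langle Q(e_1+se_2)e_1,e_1\rangle=\sigma(1+s^2)^{m/2}\Big(1+\frac{p-2}{1+s^2}\Big)$$

is continuous, nonconstant, and $o(|s|)$ as $|s|\to\infty$. It is therefore not convex, so $\chi(s+t)+\chi(s-t)<2\chi(s)$ for some $s$ and $t\neq0$. Lemma 6.1 applies with $\bar v=e_1+se_2$ and the points $\pm te_1$ with equal weights.

In the next two cases we have $m>0$, so $Q$ extends continuously by $Q(0)=0$. It then suffices to verify (12) for $\bar v=0$ with all $S\eta_i\ne0$, because $\bar v$ can afterwards be moved slightly.

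*Case 2: $\sigma=1$ and $p<0$.* Take the vertices of an equilateral triangle on the unit circle of $\operatorname{span}\{e_1,e_2\}$, with equal weights. Then $\psi(S\eta_i)=p/4<0=\psi(0)$ for each $i$.

*Case 3: $\sigma=1$ and $0<p<1$.* Here $m>2$. Put $\tau=(1-p)/2$. For large $R$, take $\eta_1=Re_1$ with weight $\lambda_1=\tau/R^2$, and

$$\eta_{2,3}=-\frac{\lambda_1R}{1-\lambda_1}e_1\pm e_2$$

with weights $(1-\lambda_1)/2$. As $R\to\infty$, we have $\sum_j\lambda_j\eta_j\otimes\eta_j\to\tau e_1\otimes e_1+e_2\otimes e_2$. Hence $\psi(S\eta_2)$ and $\psi(S\eta_3)$ stay bounded, while

$$\lambda_1\psi(S\eta_1)=\tfrac12\tau R^{m-2}\big(\tau+p-1+o(1)\big)\to-\infty.$$

Thus (12) holds for large $R$.

*Case 4: $\sigma=1$ and $p=1$.* Choose distinct unit vectors $\eta_1,\dots,\eta_{n+1}$ satisfying (13) and $S\eta_j\ne0$. For $0<\delta\le1$ and $R>0$, put

$$y_j=\frac{\eta_j}{\|S\eta_j+\delta\eta_j\|},\qquad v_j=Sy_j+\delta y_j,\qquad x_j=-Rv_j,\qquad y_0=0.$$

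Then $\|v_j\|=1$ and $1/2\le\|y_j\|\le1/\|S\eta_j\|$. Fix $\delta$ so small that $\delta\|y_j\|^2<c/4$ for all $j$. As $R\to\infty$, we have $b(x_i,y_j)-b(x_i,0)\to\langle v_i,y_j\rangle$. Since $\langle v_i-v_j,y_i-y_j\rangle=\delta\|y_i-y_j\|^2>0$ for $i\ne j$, the pairs $(x_j,y_j)$ satisfy (1) for large $R$. For large $R$, we also have $b(x_j,y_j)-b(x_j,0)<c/4$. On the other hand, for every $x\ne0$,

$$\max_j\big(\|x-y_j\|-\|x\|\big)\ge\max_j\big\langle-x/\|x\|,\,y_j\big\rangle\ge c/2.$$

Hence (E) fails with $\gamma=c/4$. □
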